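# Subgradient curves in the gap between lower-$C^1$ and lower-$C^2$ functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a lower-$C^{1,\alpha}$ function of $n\ge2$ variables, $0<\alpha<1$, and consider its tilts $f-\langle v,\cdot\rangle$. The vectors $v$ for which some bounded subgradient curve fails to converge form a set of Hausdorff dimension at most $2(n-1)/(1+\alpha)$. Those for which some bounded subgradient curve has infinite length form a set of dimension at most $(n-1)/\alpha$. Both bounds, truncated at $n$, are optimal. Thus, for almost every tilt, bounded curves converge if $\alpha>1-2/n$ and have finite length if $\alpha>1-1/n$. Strictly below either exponent, the corresponding property can fail for almost every $v$ in a ball and every initial point in an open set. In the plane, bounded curves converge for almost every tilt of any lower-$C^1$ function.

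**Key words** Lower-$C^{1,\alpha}$ function, subgradient curve, linear perturbation, Hausdorff dimension, Kakeya estimate.

**AMS Subject Classification** *Primary* 49J52; *Secondary* 26B25, 28A78, 34A60, 90C31.

## 1 Introduction

Throughout, $U$ is an open subset of $\mathbb R^n$. A function $f:U\to\mathbb R$ is lower-$C^k$ (or $LC^k$) if it has locally the form
$$f(x)=\max_{s\in S}F(x,s),$$
with $S$ compact and with $F$ and its $x$-derivatives up to order $k$ jointly continuous. The classes $LC^1$ and $LC^2$ are due to Spingarn [20] and Rockafellar [19]. Daniilidis and Malick [9] placed between them the classes $LC^{1,\alpha}$, $0<\alpha\le1$, in which $\nabla_xF$ is $\alpha$-Hölder in $x$. They characterized these classes by a subgradient inequality and showed that $LC^{1,1}=LC^2$. We ask how much of the good behaviour of $LC^2$ functions in optimization survives along this scale.

For $v\in\mathbb R^n$ set $f_v=f-\langle v,\cdot\rangle$. A *subgradient curve* of $f_v$ is a locally absolutely continuous map $x:[0,\infty)\to U$ such that
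$$\dot x(t)\in-\partial f_v(x(t))\quad\text{for almost all }t.$$
A curve or a sequence is called *bounded* if it stays in a compact subset of $U$. Bounded curves need not converge, even for $C^\infty$ functions [18]. There are two classical remedies.

- One may assume that $f$ is subanalytic or definable, and bound lengths by a Łojasiewicz inequality; see [16], [4], [5].
- One may tilt $f$ by a generic $v$, following Spingarn and Rockafellar [22]. If $f\in LC^2$, Minty's parametrization [17] and the area formula show that the critical points of $f_v$ are isolated for almost every $v$; see [21], [12] for generic results in this class. For convex $f$, the tilts with more than one minimizer form a set of dimension at most $n-1$ [1]. Generic tilts of semialgebraic functions are studied in [11], [10].

For $\alpha<1$ the graph of $\partial f$ need not be rectifiable, and neither argument applies.

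In this paper we determine how large the set of bad tilts of an $LC^{1,\alpha}$ function can be. All bounded subgradient curves converge for $v$ outside a set of dimension at most $2(n-1)/(1+\alpha)$ (Theorem 6). They all have finite length for $v$ outside a set of dimension at most $(n-1)/\alpha$ (Theorem 7). For $n\ge2$ and $0<\alpha<1$ both bounds, truncated at $n$, are optimal (Theorem 10). The gap between $LC^1$ and $LC^2$ therefore carries two thresholds,
$$\alpha=1-\frac2n\qquad\text{and}\qquad\alpha=1-\frac1n .$$
Between them, almost every tilt gives convergence of bounded curves, although no length estimate can prove it. For $n=2$ the first threshold is $0$, and we obtain almost everywhere convergence in the whole class $LC^1$ (Theorem 8).

The proof of Theorem 6 adapts Córdoba's $L^2$ argument for planar Kakeya sets [7]. Theorem 7 combines Yomdin's idea of measuring near-critical values [24] with the usual length estimate [16], [5]. The examples use nested cells, as in Whitney's construction [23], and sharp valleys that trap curves, as in the theory of identification [14]. The valleys are made to branch so as to sort the tilts.

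**Remark 1 (scope)** We do not decide whether the exceptional sets are Lebesgue null exactly at the thresholds, apart from the planar case just mentioned. The convergence results extend to descent algorithms (Corollary 9), but sharpness is proved only for subgradient curves.

## 2 Prerequisites and definitions

We write $\dim$ for Hausdorff dimension, $|\cdot|$ for Lebesgue measure and $e_1,\dots,e_n$ for the standard basis. The letter $C$ denotes constants that may change from line to line. The Clarke subdifferential $\partial f$ is locally bounded, has nonempty convex values and has a closed graph [6]. A point $x$ is *critical* for $f_v$ if $v\in\partial f(x)$.

Let $f\in LC^{1,\alpha}$ and let $X\subset U$ be compact. There is $\sigma>0$ such that
$$f(y)\ge f(x)+\langle p,y-x\rangle-\sigma\|y-x\|^{1+\alpha}\qquad(x,y\in X,\ p\in\partial f(x)).\tag{1}$$
For nearby points this is [9, Theorems 7 and 8]. For the other pairs it follows from the boundedness of $f$ and $\partial f$ on $X$. Adding two such inequalities gives
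$$\langle p'-p,x'-x\rangle\ge-2\sigma\|x'-x\|^{1+\alpha}\qquad(x,x'\in X,\ p\in\partial f(x),\ p'\in\partial f(x')).\tag{2}$$
If $f$ is only lower-$C^1$, both inequalities hold with $\sigma r^{1+\alpha}$ replaced by $r\rho(r)$, where $\rho(r)\to0$ as $r\to0$; see [20], [8].

Consequently, for $f\in LC^1$, the set $\partial f(x)$ is a singleton wherever $f$ is differentiable. Also, if a curve $\gamma$ and $f\circ\gamma$ are differentiable at $t$, then left and right difference quotients give
$$(f\circ\gamma)'(t)=\langle p,\gamma'(t)\rangle\quad\text{for all }p\in\partial f(\gamma(t)).\tag{3}$$
Along a subgradient curve of $f_v$ we thus have, almost everywhere,
$$\frac{d}{dt}f_v(x(t))=-\|\dot x(t)\|^2.\tag{4}$$

**Definition 2 (exceptional tilts)** We denote by $\mathcal N(f)$ the set of $v$ for which $f_v$ has a bounded subgradient curve that does not converge. We denote by $\mathcal L(f)$ the set of $v$ for which $f_v$ has a bounded subgradient curve of infinite length.

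**Definition 3 (plateau)** A *plateau* of $f_v$ is a compact connected set of critical points of $f_v$, with more than one point, on which $f_v$ is constant. We denote by $\mathcal P(f)$ the set of $v$ for which $f_v$ has a plateau.

**Lemma 4 (limit sets)** *If $f\in LC^1$, then $\mathcal N(f)\subset\mathcal P(f)$.*

**Proof.** The limit set of a bounded subgradient curve is compact and connected. By (4), $f_v$ is constant on it and $\int_0^\infty\|\dot x\|^2<\infty$. Let $x(t_k)\to\bar x$ with $t_k\to\infty$. Since $\int_{t_k}^{t_k+1}\|\dot x\|\to0$, there are times $t_k'\in[t_k,t_k+1]$ at which the inclusion holds, with $\dot x(t_k')\to0$ and $x(t_k')\to\bar x$. So $\bar x$ is critical, and the limit set is a point or a plateau. $\square$

The next lemma replaces Minty's parametrization, one scale at a time.

**Lemma 5 (cells)** *Let $f\in LC^{1,\alpha}$ with $0<\alpha<1$, and let $X\subset U$ be compact. There is $C$ such that, for every $r\in(0,1]$, the set $\{(x,p):x\in X,\ p\in\partial f(x)\}$ can be partitioned into at most $Cr^{-n}$ cells, where any two elements $(x,p)$, $(x',p')$ of a cell satisfy*
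$$\|x'-x\|\le Cr,\qquad\|p'-p\|\le Cr^\alpha,\qquad|f(x')-f(x)-\langle p,x'-x\rangle|\le Cr^{1+\alpha}.\tag{5}$$

**Proof.** The points $x+r^{1-\alpha}p$ lie in a bounded set independent of $r$. Partition it into $O(r^{-n})$ sets of diameter at most $r$ and take preimages. For two elements of a cell put $y=(x'-x)/r$ and $z=(p'-p)/r^\alpha$. Then $\|y+z\|\le1$, and $\langle y,z\rangle\ge-2\sigma\|y\|^{1+\alpha}$ by (2). Hence
$$\|y\|^2+\|z\|^2\le1+4\sigma\|y\|^{1+\alpha},$$
which bounds $y$ and $z$ because $\alpha<1$. The last estimate in (5) follows by applying (1) at $x$ and at $x'$. $\square$

## 3 Main results

Subsection 3.1 bounds the exceptional sets. Subsection 3.2 shows that the bounds are optimal, and Subsection 3.3 collects the consequences for the scale $LC^{1,\alpha}$.

### 3.1 Size of the exceptional sets

**Theorem 6 (convergence)** *If $f:U\to\mathbb R$ is lower-$C^{1,\alpha}$, $0<\alpha\le1$, then*
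$$\dim\mathcal N(f)\le\dim\mathcal P(f)\le\frac{2(n-1)}{1+\alpha}.$$

**Proof.** We may assume $\alpha<1$, since the case $\alpha=1$ follows by passing to the limit. A plateau projects onto a nontrivial interval on some coordinate axis. By Lemma 4 and countable stability of dimension, it suffices to fix a compact $X\subset U$, numbers $a<b$ and an axis, say the first, and to bound the dimension of the following bounded set $E$. A vector $v$ belongs to $E$ if there is a number $c(v)$ such that, for every $s\in[a,b]$, some point $x=x(v,s)\in X$ satisfies
$$x_1=s,\qquad v\in\partial f(x),\qquad f_v(x)=c(v).$$

Let $r\in(0,1]$ and $\delta=r^{1+\alpha}$. Let $P\subset E$ be $\delta$-separated and let $S=(a+r\mathbb Z)\cap[a,b]$, so that $\#S\ge(b-a)/r$. Partition $\mathbb R^n$ into tubes $\mathbb R\times Q$, where $Q\subset\mathbb R^{n-1}$ is a cube of side $\delta$.

Label each $(v,s)\in P\times S$ by the cell containing $(x(v,s),v)$ and the tube containing $v$. By (5), a given cell occurs with at most $C(r^\alpha/\delta)^{n-1}=Cr^{1-n}$ tubes. So there are at most $Cr^{1-2n}$ labels.

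Suppose that $(v,s)$ and $(v',s')$ have the same label. By (5), $|s-s'|\le Cr$, $\|v-v'\|\le Cr^\alpha$ and
$$c(v)-c(v')=\langle v'-v,x(v',s')\rangle+O(\delta)=(v_1'-v_1)s'+O(\delta).\tag{6}$$
Fix $v$, and define the integer $j$ by $j\delta\le|v_1'-v_1|<(j+1)\delta$. Then $0\le j\le C/r$, and each $j$ allows at most $C$ choices of $v'$.

Given $v$ and $v'$, the number $s'$ lies in an interval of length $C/(j+1)$. This follows from (6) if $j\ge1$ and is trivial if $j=0$. So there are at most $C/((j+1)r)$ choices of $s'$, and then at most $C$ choices of $s$. Summing over $j$ and $v$, we find at most $C\,\#P\,r^{-1}\log(2/r)$ ordered pairs with equal labels.

The Cauchy–Schwarz inequality now gives
$$(\#P\cdot\#S)^2\le Cr^{1-2n}\cdot\#P\,r^{-1}\log(2/r).$$
Thus $\#P\le Cr^{2-2n}\log(2/r)$. As $\delta=r^{1+\alpha}$, the upper box dimension of $E$ is at most $2(n-1)/(1+\alpha)$. $\square$

**Theorem 7 (finite length)** *If $f:U\to\mathbb R$ is lower-$C^{1,\alpha}$, $0<\alpha\le1$, then*
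$$\dim\mathcal L(f)\le\frac{n-1}{\alpha}.$$

**Proof.** Again we may assume $\alpha<1$ and consider curves in a fixed compact set $X$. Put $r_j=2^{-j}$ for $j\ge0$. Let $N_j(v)$ be the number of cells of scale $r_j$ that contain a pair $(x,p)$ with $\|p-v\|\le r_j^\alpha$. By (5), $f_v$ oscillates by at most $Cr_j^{1+\alpha}$ on such a cell. Hence the compact set
$$Y_j=\{f_v(x):x\in X,\ \operatorname{dist}(0,\partial f_v(x))\le r_j^\alpha\}$$
has measure at most $CN_j(v)r_j^{1+\alpha}$.

Let $x(\cdot)$ be a subgradient curve of $f_v$ in $X$, and let $T_j$ be the set of times at which $r_{j+1}^\alpha<\|\dot x\|\le r_j^\alpha$. The function $f_v\circ x$ is monotone and takes values in $Y_j$ almost everywhere on $T_j$. By (4) and a change of variables,
$$\int_{T_j}\|\dot x\|\le r_{j+1}^{-\alpha}\int_{T_j}\|\dot x\|^2\le r_{j+1}^{-\alpha}|Y_j|\le Cr_jN_j(v).$$
The times at which $\|\dot x\|>1$ contribute at most the oscillation of $f_v$ on $X$. So the length is finite whenever $\sum_jr_jN_j(v)<\infty$.

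Fix $\varepsilon>0$. If this series diverges, then $v$ lies in infinitely many of the sets $A_j=\{v:N_j(v)>r_j^{\varepsilon-1}\}$. Take a maximal $r_j^\alpha$-separated subset of $A_j$. Each cell is counted by at most $C$ of its points, so it has at most $Cr_j^{-(n-1+\varepsilon)}$ points. That many balls of radius $r_j^\alpha$ cover $A_j$. Therefore $\dim\limsup_jA_j\le(n-1+\varepsilon)/\alpha$, and we let $\varepsilon\to0$. $\square$

In the plane, Theorem 6 gives a null set for every $\alpha>0$. A topological argument removes the Hölder condition.

**Theorem 8 (the planar case)** *If $U\subset\mathbb R^2$ and $f:U\to\mathbb R$ is lower-$C^1$, then $\mathcal P(f)$ and $\mathcal N(f)$ have measure zero.*

**Proof.** Fix a compact $X\subset U$ and numbers $a'<b'$. Let $E$ be the set of $v$ for which $f_v$ has a plateau $C_v\subset X$ meeting both $\{x_1\le a'\}$ and $\{x_1\ge b'\}$. Write $c(v)$ for the value of $f_v$ on $C_v$. The set $E$ is compact, because Hausdorff limits of continua are continua and $\partial f$ has a closed graph. Countably many such sets, and their analogues for $x_2$, cover $\mathcal P(f)$. So it suffices to show $|E|=0$.

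By the theorems of Rademacher and Fubini, we can choose $a'<a<b<b'$ so that $\partial f$ is a singleton at almost every point of $U$ on each of the lines $x_1=a$ and $x_1=b$.

*Ordering.* Let $P\subset E$ be finite. For small $\mu>0$ the continua $C_v+\mu v$, $v\in P$, are pairwise disjoint. Indeed, if $x+\mu v=x'+\mu v'$ with $x\in C_v$, $x'\in C_{v'}$ and $v\ne v'$, the lower-$C^1$ form of (2) gives $\|v-v'\|\le2\rho(\mu\|v-v'\|)$. This is false for small $\mu$.

Each of these continua contains a subcontinuum of the strip $a\le x_1\le b$ that joins its two sides. By the Jordan curve theorem, disjoint continua of this kind meet the two sides in the same order. Letting $\mu\to0$ along a subsequence, we obtain points $(a,y_v),(b,z_v)\in C_v$ with
$$(y_v-y_{v'})(z_v-z_{v'})\ge0\qquad(v,v'\in P).\tag{7}$$

*Counting.* For $r\in(0,1]$ let $I_j=[jr,(j+1)r)$. Let $D_j$ be the diameter of $\partial f(X\cap(\{a\}\times I_j))$, taken to be $0$ if this set is empty. Define $D_j'$ in the same way with $b$. Upper semicontinuity of $\partial f$ and dominated convergence give
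$$\varepsilon(r):=r\sum_j(D_j+D_j')\to0\qquad(r\to0).$$

Group the elements of $P$ by the pair $(j,k)$ for which $y_v\in I_j$ and $z_v\in I_k$. By (7), the pairs that occur form a chain in the product order. When they are listed increasingly, each is the first with its value of $j$ or the first with its value of $k$. So there are at most $C/r$ groups, and
$$\sum_{(j,k)}r\min\{D_j,D_k'\}\le\varepsilon(r).$$

Let $v,v'$ belong to the group $(j,k)$. Then $\|v-v'\|\le\min\{D_j,D_k'\}$. Since $f$ is Lipschitz on $X$, we also have $c(v)-c(v')=\langle v'-v,x\rangle+O(r)$ for both $x=(a,y_v)$ and $x=(b,z_v)$. Subtracting,
$$|\langle v'-v,(b-a,z_v-y_v)\rangle|\le Cr.$$
The group therefore lies in a rectangle of bounded perimeter and of area at most $Cr\min\{D_j,D_k'\}$.

Let $0<h\le1$. By averaging, some translate of $h\mathbb Z^2$ meets $E$ in a set $P$ with $\#P\ge|E|h^{-2}$. Counting lattice points in the rectangles gives $|E|\le C\varepsilon(r)+Ch/r$. Let $h\to0$ and then $r\to0$. $\square$

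**Corollary 9 (descent algorithms)** *Let $f\in LC^1$ and $v\notin\mathcal P(f)$. The latter holds for almost every $v$ if $n=2$, or if $f\in LC^{1,\alpha}$ with $\alpha>1-2/n$. Let $(x_k)$ be a bounded sequence such that $f_v(x_k)$ converges, $\|x_{k+1}-x_k\|\to0$ and $\operatorname{dist}(0,\partial f_v(x_k))\to0$. Then $(x_k)$ converges to a critical point of $f_v$.*

**Proof.** The cluster set is compact, and it is connected because the steps tend to zero. It consists of critical points, and $f_v$ is constant on it. As it is not a plateau, it is a point. $\square$

These hypotheses hold for every bounded sequence satisfying the sufficient decrease and relative error conditions of [2]. An example is a bounded proximal point sequence with step sizes in a compact subset of $(0,\infty)$. No Łojasiewicz inequality is needed.

### 3.2 Sharpness of the bounds

**Theorem 10 (sharpness)** *Let $n\ge2$, $0<\alpha<1$ and $\varepsilon>0$. For each of the two statements below, there exist a lower-$C^{1,\alpha}$ function $f:\mathbb R^n\to\mathbb R$, a nonempty open set $O\subset\mathbb R^n$ and a Borel set $E\subset\mathbb R^n$ for which it holds.*

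*(a) $\dim E\ge\min\{n,\frac{2(n-1)}{1+\alpha}\}-\varepsilon$, and for every $v\in E$ each subgradient curve of $f_v$ starting in $O$ is bounded and does not converge.*

*(b) $\dim E\ge\min\{n,\frac{n-1}{\alpha}\}-\varepsilon$, and for every $v\in E$ each subgradient curve of $f_v$ starting in $O$ is bounded and has infinite length.*

*If $\alpha<1-2/n$ in case (a), or $\alpha<1-1/n$ in case (b), then $E$ can be chosen to contain almost every point of the unit ball.*

We shall prescribe $f$ and some of its subgradients along a branching system of curves. This requires three lemmas.

A *jet* is a triple $(x,c,p)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$. A set of jets is *$\sigma$-compatible* if any two of its elements satisfy
$$c'\ge c+\langle p,x'-x\rangle-\sigma\|x'-x\|^{1+\alpha}.$$
This property is preserved by translations, by addition of an affine function, and by the scalings $(x,c,p)\mapsto(rx,r^{1+\alpha}c,r^\alpha p)$.

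**Lemma 11 (gluing)** *Let $0<\lambda<1$. To each node $w$ of a rooted tree attach a set of jets $J_w$ and an affine function $\ell_w$, with $J=\bigcup_wJ_w$ nonempty and bounded. Suppose that there is $C$ such that, for every node $w$ of generation $k$:*

*(i) every jet of $w$, or of a descendant of $w$, satisfies*
$$|c-\ell_w(x)|\le C\lambda^{k(1+\alpha)},\qquad\|p-\nabla\ell_w\|\le C\lambda^{k\alpha};\tag{8}$$

*(ii) two jets are $C$-compatible whenever $w$ is the last common ancestor of their nodes (possibly one of them) and their base points are less than $\lambda^{k+1}/4$ apart.*

*Then there is a lower-$C^{1,\alpha}$ function $f$ on $\mathbb R^n$ with $f(x)=c$ and $p\in\partial f(x)$ for all $(x,c,p)\in J$.*

**Proof.** If two jets have last common ancestor $w$ and $\|x'-x\|\ge\lambda^{k+1}/4$, then (8) gives
$$|c'-c-\langle p,x'-x\rangle|\le2C\lambda^{k(1+\alpha)}+C\lambda^{k\alpha}\|x'-x\|\le C'\|x'-x\|^{1+\alpha}.$$
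Together with (ii), this shows that the compact set $\bar J$ is $\sigma$-compatible for some $\sigma$. As in the proof of [9, Theorem 8], put
$$f(y)=\max_{(x,c,p)\in\bar J}\big\{c+\langle p,y-x\rangle-\sigma\|y-x\|^{1+\alpha}\big\}.$$
This function is lower-$C^{1,\alpha}$. By compatibility, the $C^1$ minorant indexed by $(x,c,p)$ touches it at $x$, with gradient $p$. $\square$

Let $\Gamma$ be a smooth oriented arc with unit tangent $\tau$. Let $u$ be a smooth function on $\Gamma$, and write $u'$ for its derivative along $\tau$. For $V\subset\mathbb R^n$ put
$$p(x,v)=v+\big(u'(x)-\langle v,\tau(x)\rangle\big)\tau(x),$$
$$J(\Gamma,u,V)=\{(x,u(x),p(x,v)):x\in\Gamma,\ v\in V\}.$$
Thus $p(x,v)$ has tangential component $u'(x)$ and the same normal component as $v$.

**Lemma 12 (valleys)** *Let $f$ be lower-$C^{1,\alpha}$ on $\mathbb R^n$ and let $v\in\mathbb R^n$. Let $\gamma:[0,\infty)\to\mathbb R^n$ be a bounded, smooth, injective curve of unit speed, along which $u=f$ is smooth. Assume:*

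*(i) $u'<\langle v,\tau\rangle$ along $\gamma$;*

*(ii) on each compact subarc there is $\delta>0$ such that $p(x,v')\in\partial f(x)$ whenever $\|v'-v\|\le\delta$.*

*Then, for $s_0>0$, every subgradient curve of $f_v$ starting in some neighborhood $O$ of $\gamma(s_0)$ is eventually of the form $\gamma(s(t))$ with $s(t)\to\infty$. The set $O$ depends only on $f$, a bound for $\|v\|$, a subarc around $\gamma(s_0)$ and its $\delta$.*

**Proof.** Take a short subarc $\Gamma$ around $\gamma(s_0)$. Let $y\notin\Gamma$ be close to $\gamma(s_0)$, with nearest point $x\in\Gamma$. Put $d=\|y-x\|$ and $\nu=(y-x)/d$, so that $\nu\perp\tau(x)$. Apply (2) to $p(x,v+\delta\nu)$ and any $p'\in\partial f(y)$. For small $d$ this gives
$$\langle p'-v,\nu\rangle\ge\delta-2\sigma d^\alpha\ge\delta/2.$$
So, near $\gamma(s_0)$, the distance from a subgradient curve to $\Gamma$ decreases at rate at least $\delta/2$ while it is positive. Since speeds are locally bounded, every curve starting close enough to $\gamma(s_0)$ reaches an interior point of $\Gamma$.

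The same estimate holds around every $\gamma(s)$ with $s>0$, so the curve cannot leave $\gamma$ afterwards. Writing it as $\gamma(s(t))$, we get from (3)
$$\dot s=\langle v,\tau(\gamma(s))\rangle-u'(\gamma(s)).$$
The right side is continuous, positive and bounded. Hence $s(t)$ exists for all later times and tends to infinity. $\square$

Local solutions of the inclusion exist from every point [3, Chapter 2]. The proof shows that those starting in $O$ extend to $[0,\infty)$.

A *network* is a finite family of compact, smooth, simple, oriented arcs, called *strands*, with the following property. Near each point, the strands through that point coincide, except at finitely many points called *switches*. Each switch $x_0$ is the center of a closed *switch ball*, in which every strand meeting the ball coincides with one of the two branches
$$\gamma_\pm(s)=x_0+s\tau_0\pm b(s)e.$$
Here $\tau_0,e$ are orthonormal, and $b\ge0$ is smooth with $b(0)=0$ and $|b'|\le Cb^\alpha$.

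**Lemma 13 (networks)** *Fix a network $(\Gamma_\omega)$. Let $\Phi$ be smooth on a ball containing it, and let $V^\omega\subset\mathbb R^n$ be bounded sets. Suppose that, whenever $\Gamma_\omega$ follows the branch $\gamma_\pm$ of a switch,*
$$\pm\langle v-\nabla\Phi,e\rangle\ge0\quad\text{on the switch ball, for all }v\in V^\omega.\tag{9}$$
*Then $\bigcup_\omega J(\Gamma_\omega,\Phi,V^\omega)$ is $\sigma$-compatible, where $\sigma$ depends only on the network and on bounds for $\|\Phi\|_{C^2}$ and the sets $V^\omega$.*

**Proof.** Let $x\in\Gamma_\omega$ and $v\in V^\omega$. The vector $\nu=p(x,v)-\nabla\Phi(x)$ is the component of $v-\nabla\Phi(x)$ normal to $\Gamma_\omega$. By Taylor's formula for $\Phi$, it suffices to prove
$$\langle\nu,y-x\rangle\le C\|y-x\|^{1+\alpha}$$
for all $y$ in the network.

For $y\in\Gamma_\omega$ the left side is $O(\|y-x\|^2)$. The inequality is also clear when $\|y-x\|$ is bounded below. By compactness, there remains the case where $x$ and $y$ lie on opposite branches in one switch ball, say $x=\gamma_+(s)$ and $y=\gamma_-(s')$.

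Put $y'=\gamma_+(s')$. Then $\|y'-x\|\le\|y-x\|$ and $b(s)+b(s')\le\|y-x\|$. Since $|\langle\tau(x),e\rangle|\le|b'(s)|$, condition (9) gives $\langle\nu,e\rangle\ge-Cb(s)^\alpha$. Therefore
$$\langle\nu,y-x\rangle=\langle\nu,y'-x\rangle-2b(s')\langle\nu,e\rangle\le C\|y-x\|^2+Cb(s')b(s)^\alpha\le C\|y-x\|^{1+\alpha}.\qquad\square$$

We also use the following form of the disc theorem of differential topology.

**(D)** Let $\Omega\subset\mathbb R^n$ be open and convex, $n\ge2$. Let $D_i\subset\Omega$ be finitely many disjoint closed balls. Let $T_i$ be orientation-preserving similarities such that the balls $T_iD_i$ are disjoint and lie in $\Omega$. Then some diffeomorphism of $\mathbb R^n$ equals $T_i$ on each $D_i$ and is the identity outside $\Omega$.

To see this, shrink the balls, move their centers along collision-free paths, rotate the balls and expand them. Then apply the isotopy extension theorem [15, Chapter 8].

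**Proof of Theorem 10.**

*Step 1. The tilts.* Define exponents $\beta_i$ and numbers $d_i\in(0,1]$ as follows.

- In case (a), let $\beta_1=1+\alpha$ and $d_1<\frac{(n-1)(1-\alpha)}{1+\alpha}$. For $i\ge2$ let $\beta_i=\alpha$ and $d_i=1$.
- In case (b), let all $\beta_i=\alpha$ and $d_1=\dots=d_n<\frac{n-1}{n\alpha}$.

In both cases $\sum\beta_id_i<n-1$. We choose the $d_i$ so that $\sum d_i$ is at least the required dimension. Strictly below the relevant threshold we can, and do, take all $d_i=1$.

For small $\lambda>0$ put
$$K_i=\lceil\beta_id_i\log_2(1/\lambda)\rceil,\qquad\theta_i=\min\{\lambda^{\beta_i},2^{-K_i}\},\qquad K=\sum_iK_i.$$
Then
$$2^K=o(\lambda^{1-n})\qquad(\lambda\to0).\tag{10}$$
We fix $\lambda<1/4$ small enough for the three uses indicated below. From now on constants may depend on $\lambda$, but not on the generation.

The box of generation $0$ is $[0,1]^n$. In the $i$-th side of a box $V$ take $2^{K_i}$ equally spaced closed subintervals of relative length $\theta_i$, including one at each end. Their products are the $2^K$ children of $V$, which have disjoint interiors. The $i$-th side of a box of generation $k$ has length at most $\lambda^{k\beta_i}$.

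The children can be separated by $K$ successive bisections. Fix a list $i(1),\dots,i(K)$ in which each $i$ occurs $K_i$ times. We can label the children $V^\omega$, $\omega\in\{-1,1\}^K$, so that the following holds. For each word $\eta$ of length $j-1<K$ there is a number $a_\eta$ in the $i(j)$-th side of $V$ such that
$$\omega_j\,(v_{i(j)}-a_\eta)\ge0\quad\text{if }\omega\text{ begins with }\eta\text{ and }v\in V^\omega.\tag{11}$$

Fix a box $V^*\subset(0,1)^n$ of generation $2$. Let $E$ be the set of $v\in V^*$ that lie in the interior of a box of every generation. It is a product of $n$ sets. The $i$-th factor differs by a countable set from a self-similar set of dimension $K_i/\log_2(1/\theta_i)\ge d_i$. Hence $\dim E\ge\sum d_i$; see [13, Chapters 7 and 9]. If all $d_i=1$, then $E$ has full measure in $V^*$. Each $v\in E$ has an *itinerary* $\omega^1,\omega^2,\dots$, formed by the labels of the nested boxes containing it.

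*Step 2. Sorters.* A *sorter* is a network $(\Gamma_\omega)_{\omega\in\{-1,1\}^K}$ with disjoint switch balls, together with a smooth function $H$ on $\mathbb R^n$, such that:

- $H$ has positive derivative along each strand;
- each switch corresponds to a word $\eta$ of some length $j-1<K$, and the strands through it are those whose labels begin with $\eta$;
- at that switch, $\Gamma_\omega$ follows the branch of sign $\omega_j$, the vector $e$ equals $e_{i(j)}$, and $\langle\nabla H,e\rangle=0$ on the switch ball.

Suppose that a node $w$ of generation $k$ comes with a box $V_w$ of generation $k$ and center $q_w$, a point $x_w$, and an affine function $\ell_w$ with gradient $q_w$. We *install* a sorter at $w$ as follows.

Using fixed cutoffs near the switch balls, choose a smooth function $g_w$ with gradient $\lambda^{-k\alpha}(a_\eta-\langle q_w,e\rangle)e$ on each switch ball. Here the $a_\eta$ are the numbers in (11) for $V_w$. These gradients are bounded, so the $g_w$ are bounded in $C^2$. Set
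$$u_w(x)=\ell_w(x)+\lambda^{k(1+\alpha)}(g_w-AH)\Big(\frac{x-x_w}{\lambda^k}\Big),$$
$$R_w=\bigcup_\omega J(x_w+\lambda^k\Gamma_\omega,\ u_w,\ V_w^\omega).$$
The sets $\lambda^{-k\alpha}(V_w-q_w)$ lie in $[-1,1]^n$. So for a large constant $A$, independent of $w$,
$$u_w'<\langle v,\tau\rangle\quad\text{along all installed strands, for all }v\in V_w.\tag{12}$$
The jets of $R_w$ satisfy (8). On the installed switch balls $\langle\nabla u_w,e\rangle=a_\eta$, so (11) gives (9). Subtracting $\ell_w$, rescaling and applying Lemma 13, we conclude that
$$R_w\text{ is }C\text{-compatible, with }C\text{ independent of }w.\tag{13}$$

Our sorters are built from the following functions. Take $\frac12=s_1>\dots>s_{K+1}=\frac14$. For $j\le K$ choose a smooth $b_j:\mathbb R\to[0,1]$ that is positive exactly on $(-s_j,s_j)$, equals $1$ near $[-s_{j+1},s_{j+1}]$, and equals $\exp(-1/(s_j-|s|))$ when $|s|$ is slightly less than $s_j$. Since $\alpha<1$, we have $|b_j'|\le Cb_j^\alpha$. Put
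$$\phi_\omega=\sum_{j=1}^K\omega_j4^{-j}b_j,\qquad\text{so that }|\phi_\omega|<\tfrac13.$$
If $\omega$ and $\omega'$ first differ at place $j$, then $\phi_\omega(s)=\phi_{\omega'}(s)$ exactly when $|s|\ge s_j$. So the curves $s\mapsto se_1+\phi_\omega(s)e_2$ form a network. Its switches *of level $j$* lie at $s=\pm s_j$ and have $e=e_2$. Each $\phi_\omega$ is constant on $[-\frac14,\frac14]$.

*Step 3. Construction for (a).* Write $x=(x_1,\xi)$ with $\xi\in\operatorname{span}(e_2,\dots,e_n)$. By (10), we can choose points $z_\omega$ in this space such that the balls $\bar B(z_\omega,2\lambda)$ are disjoint and contained in $B(\frac12e_2,\frac14)$. This is the first use of the smallness of $\lambda$. After a perturbation and relabelling, the numbers $\langle z_\omega,e_2\rangle$ are distinct and ordered like the numbers $\phi_\omega(0)$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac14,\infty)$. The strand $\omega$ runs along the axis $\xi=0$ from $x_1=-\frac12$ to $x_1=\frac34$. It then makes a U-turn, common to all strands, inside $\{\frac34\le x_1<1,\ \|\xi\|<1\}$. It returns from $x_1=\frac34$ to $x_1=-\frac12$ along
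$$\xi=\chi(x_1)\big(\tfrac12+\phi_\omega(x_1)\big)e_2+(1-\chi(x_1))z_\omega.$$
The returning parts miss the axis, and our ordering keeps them disjoint for $x_1\le\frac14$. So we have a network. Choose a smooth $H$ with positive derivative along the strands, equal to $x_1$ near the outgoing part and to $2-x_1$ near the returning parts.

Apply (D) in $\{0<x_1<1,\ \|\xi\|<1\}$ to rotate a small ball about each switch of level $j$, so that $e_2$ goes to $e_{i(j)}$. Transporting the strands and $H$ by this diffeomorphism gives a sorter, which we use in even generations. In odd generations we use the sorter obtained by reflecting the picture in $\{x_1=0\}$ before rotating the switches.

We call *stubs* the straight initial and final parts of the strands, of length $\frac12$. We take $g_w=0$ near them. So on the installed stubs
$$u_w'=\langle q_w,\tau\rangle-A\lambda^{k\alpha}.\tag{14}$$

The nodes are the words $w=(\omega^1,\dots,\omega^k)$, with the corresponding boxes $V_w$. Put $\xi_\emptyset=0$ and $\xi_{w\omega}=\xi_w+\lambda^kz_\omega$. Install the sorter at
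$$x_w=\big((-1)^k(1+\lambda^k),\ \xi_w\big).$$
Let $S_w$ be the part of the installed network in which $1+\lambda^k\le(-1)^kx_1\le1+2\lambda^k$.

For a child $w'$ of $w$, let $L_{w'}$ be the segment of the line $\xi=\xi_{w'}$ that goes from $x_1=(-1)^k(1+\lambda^k)$ to the point $x_{w'}$. It begins with a final stub of $w$ and ends with the initial stub of $w'$. Let $L_\emptyset$ be the initial stub of the root, carrying the function $u=u_\emptyset$.

We now define a function $u$ on $L_{w'}$. On the two stubs its slope is given by (14), for $w$ and $w'$ respectively. In between, its slope is
$$u'=\langle q_{w'},\tau\rangle-\lambda^{(k+1)(1+\alpha)},$$
except on two intervals of length $\lambda^{k+1}$ next to the stubs. There we interpolate the slopes with a fixed smooth monotone profile. We set $u=u_w$ on the first stub, and choose the constant term of $\ell_{w'}$ so that $u=u_{w'}$ on the second.

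Here $\tau=\pm e_1$, and the first side of $V_{w'}$ has length at most $\lambda^{(k+1)(1+\alpha)}$. With (12), this gives
$$u'<\langle v,\tau\rangle\quad\text{on }L_{w'},\text{ for all }v\in V_{w'}.\tag{15}$$
Moreover, $u'$ has oscillation $O(\lambda^{k\alpha})$ and derivative $O(\lambda^{k(\alpha-1)})$. It is therefore $\alpha$-Hölder with a uniform constant. Since the segments are straight, the sets
$$R_w'=J\Big(L_w,\ u,\ \bigcup_\omega V_w^\omega\Big)$$
are $C$-compatible. Let $J_w$ consist of $R_w'$ and of the jets of $R_w$ based in $S_w$. We check the two conditions of Lemma 11.

(i) The jets of $w$ and of its descendants are based in the cylinder $Z_w=[-3,3]\times\bar B(\xi_w,\lambda^k)$. Let $w'$ be a child of $w$. On $L_{w'}$, the slopes of $u-\ell_w$ and $u-\ell_{w'}$ are $O(\lambda^{k\alpha})$ on a part of length $O(\lambda^k)$, and $O(\lambda^{k(1+\alpha)})$ elsewhere. Each of these functions is $O(\lambda^{k(1+\alpha)})$ at one end, hence on all of $L_{w'}$.

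It follows that the jets of each node satisfy (8) for that node, and that $\ell_{w'}-\ell_w=O(\lambda^{k(1+\alpha)})$ on $L_{w'}$. The gradient of $\ell_{w'}-\ell_w$ has first component at most $\lambda^{k(1+\alpha)}$ and other components at most $\lambda^{k\alpha}$ in absolute value. So the same bound holds on all of $Z_w$. Summing geometric series gives (8) for all descendants.

(ii) Consider two jets as in condition (ii). Cylinders of distinct children of $w$ are at least $2\lambda^{k+1}$ apart, so one of the jets belongs to $J_w$.

Suppose that both belong to $J_w$. If both lie in $R_w'$, we are done. Otherwise one is based in $S_w$, and the other is based in $S_w$ or on the initial stub. Then both lie in $R_w$.

Suppose that the second jet belongs to a proper descendant. The cylinders of the children are at least $\lambda^k/4$ away from $L_w$, so the first jet is based in $S_w$. Apart from the segments $L_{w'}$ of the children, all pieces of proper descendants lie in $\{(-1)^kx_1\le1+2\lambda^{k+2}\}$. This set is at least $\lambda^k/2$ away from $S_w$. So the second jet is based on a final stub of $w$, and again both lie in $R_w$. In both cases (13) applies.

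Lemma 11 now provides $f$. For $v\in E$, let $\gamma_v$ follow the strand $\omega^1$ of the root, then the segment leading to the node $(\omega^1)$, then the strand $\omega^2$ of that node, and so on. This curve is smooth, injective and bounded. Its first coordinate is alternately greater than $1$ and less than $-1$.

*Step 4. Construction for (b).* Put $m=\lceil2/\lambda\rceil$. By (10), we can choose disjoint balls $\bar B(z_{\omega l},2\lambda)$, $1\le l\le m$, inside $B(0,\frac18)\subset\mathbb R^n$. We can also assume $4m\lambda^{1+\alpha}<\frac12$. These are the other two uses of the smallness of $\lambda$.

Start with the strands $se_1+\phi_\omega(s)e_2$, $|s|\le1$. Choose $-\frac14<t_1<\dots<t_m<\frac14$. Let $D_{\omega l}$ be the closed ball of radius $r$ about the point of strand $\omega$ with $s=t_l$, and take switch balls of radius $r$. Choose $r<\frac18$ so small that all these balls are disjoint and meet only the strands through their centers. Require also that the intervals $[t_l-r,t_l+r]$ be disjoint and contained in $(-\frac14,\frac14)$.

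By (D), applied in $B(0,\frac34)$, there is a diffeomorphism $\Theta$ with two properties. It rotates each switch ball of level $j$ so that $e_2$ goes to $e_{i(j)}$. It maps $D_{\omega l}$ onto $\bar B(z_{\omega l},2\lambda)$ by a translation and a positive dilation.

Choose a smooth $\varphi$ with $\varphi'>0$, with $\varphi(s)=s$ for $|s|\ge\frac14$, and with $\varphi'=2\lambda^{1+\alpha}/r$ on each $[t_l-r,t_l+r]$. This is possible because $4m\lambda^{1+\alpha}<\frac12$. The images $\Gamma_\omega$ of the strands under $\Theta$, with
$$H(x)=\varphi(\langle\Theta^{-1}x,e_1\rangle),$$
form a sorter. It has the following additional properties.

- The network meets $\bar B(z_{\omega l},2\lambda)$ only in the diameter parallel to $e_1$. This diameter belongs to $\Gamma_\omega$, and $\nabla H=\lambda^\alpha e_1$ on the ball.
- Outside $B(0,\frac34)$ the network consists of two segments of the first axis, on which $H=x_1$. We again call them stubs.

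Consider words $w$ in the letters $(\omega,l)$. The box $V_w$ is determined by the $\omega$'s. For $w$ of length $k$ put
$$x_\emptyset=0,\qquad x_{w(\omega,l)}=x_w+\lambda^kz_{\omega l},\qquad B_w=B(x_w,\lambda^k),$$
where $B_w$ is open. Fix an integer $M$ with $2^{M-1}\ge1/\lambda$. A word of length $k$ is a *node* if $k\le Mh$, where $h$ is the length of its initial run of letters with $l=m$. Prefixes of nodes are nodes, so the nodes form a tree.

Install the sorter at every node $w$. We take $g_w$ supported in $B(0,\frac34)$. For each $w'=w(\omega,l)$ we require in addition that $\nabla g_w=\lambda^{-k\alpha}(q_{w'}-q_w)$ on $\bar B(z_{\omega l},2\lambda)$. The $g_w$ remain bounded in $C^2$, so Step 2 is unaffected. Fix $\ell_{w'}$ by $\ell_{w'}(x_{w'})=u_w(x_{w'})$. Then, near $\bar B_{w'}$,
$$u_w(x)=\ell_{w'}(x)-A\lambda^{(k+1)\alpha}\langle x-x_{w'},e_1\rangle.$$
If $w'$ is a node, this agrees with $u_{w'}$ on the stubs of $w'$. So the jets of $R_{w'}$ on these stubs belong to $R_w$.

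Let $J_w$ consist of the jets of $R_w$ based outside the balls $B_{w'}$ of those children $w'$ that are nodes. We check Lemma 11.

Condition (i) follows by summation, since the balls are nested and $\ell_{w'}-\ell_w=O(\lambda^{k(1+\alpha)})$ on $\bar B_w$.

For (ii), balls of distinct children are at least $2\lambda^{k+1}$ apart, so one of the two jets belongs to $J_w$. If the other does not, it is based in $\bar B_{w'}$ for a child node $w'$, less than $\lambda^{k+1}/4$ from the complement of $B_{w'}$. It is then a jet on a stub of $w'$. In either case both jets lie in $R_w$, and (13) applies.

Lemma 11 provides $f$. For $v\in E$, let $\gamma_v$ follow the strand $\omega^1$ of the root. Whenever it enters the ball of a node of generation $k$, it follows the strand $\omega^{k+1}$ of that node in place of the diameter. The pieces join smoothly along the stubs.

Let $w_h=((\omega^1,m),\dots,(\omega^h,m))$, which is a node for every $h$. Between entering $B_{w_h}$ and entering $B_{w_{h+1}}$, the curve visits only finitely many nodes. This part contains the diameters of $(m-1)m^{(M-1)h}$ disjoint balls of radius $\lambda^{Mh+1}$. Its length is therefore at least
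$$2(m-1)\lambda\cdot\lambda^h(m\lambda)^{(M-1)h}\ge1.$$
Concatenating these parts for $h=0,1,\dots$, we see that $\gamma_v$ is a smooth, injective, bounded curve of infinite length.

*Step 5. Conclusion.* In both cases parametrize $\gamma_v$ by arc length. It satisfies condition (i) of Lemma 12, by (12) and (15). It satisfies condition (ii), because a compact subarc uses finitely many boxes and $v$ is interior to each of them.

All the curves $\gamma_v$ share the initial stub of the root. At its points, $p(x,v')\in\partial f(x)$ for all $v'$ in the boxes of generation $1$. By convexity this holds for all $v'\in[0,1]^n$. Since $V^*\subset(0,1)^n$, one $\delta$ works there for every $v\in E$.

Lemma 12 thus gives an open set $O$, independent of $v\in E$, from which every subgradient curve of $f_v$ eventually runs through a whole tail of $\gamma_v$. This proves (a) and (b).

Finally, if all $d_i=1$, then $E$ has full measure in some ball $B(q,R)$. Replace $f$ by $R^{-1}f_q$ and $E$ by $R^{-1}(E-q)$. This only rescales time along the curves, and it gives the last assertion. $\square$

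### 3.3 Classification

Say that a class has *generic convergence* if $\mathcal N(f)$ is Lebesgue null for each of its members $f$. Say that it has *generic finite length* if the same is true of $\mathcal L(f)$. Theorems 6, 7, 8 and 10 give the following picture for $n\ge2$.

| Class | Generic convergence | Generic finite length |
|---|---|---|
| $LC^{1,\alpha}$, $\ 1-\frac1n<\alpha\le1$ | yes | yes |
| $LC^{1,\alpha}$, $\ 1-\frac2n<\alpha<1-\frac1n$ | yes | no |
| $LC^{1,\alpha}$, $\ 0<\alpha<1-\frac2n$ | no | no |
| $LC^1$, $\ n=2$ | yes | no |
| $LC^1$, $\ n\ge3$ | no | no |

**Remark 14 (borderline exponents)** Generic finite length at $\alpha=1-1/n$, and generic convergence at $\alpha=1-2/n$ for $n\ge3$, are not decided here.

In terms of dimension there is no such exception. For all $n\ge2$ and $0<\alpha<1$,
$$\sup_{f\in LC^{1,\alpha}(\mathbb R^n)}\dim\mathcal N(f)=\min\Big\{n,\frac{2(n-1)}{1+\alpha}\Big\},$$
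$$\sup_{f\in LC^{1,\alpha}(\mathbb R^n)}\dim\mathcal L(f)=\min\Big\{n,\frac{n-1}{\alpha}\Big\}.$$
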